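# Polynomial Gaps Between Vertex, Edge and Face Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertex, edge and face elimination are three increasingly fine rules for accumulating a Jacobian on a computational graph. Small examples have long shown that each refinement can save a multiplication. We prove that each can save a polynomial factor. On $n$-vertex graphs with two internal layers, the worst-case ratio of optimal costs is $\Theta(n^{1/2})$ for vertex versus edge elimination and $\Theta(n^{1/3})$ for edge versus face elimination. On general graphs the first ratio can be $\Omega(n^{2/3})$, and with $k$ inputs its worst case lies between $\Omega(k/\log k)$ and $2k$.

We also disprove the standard preprocessing rule which says that a vertex of Markowitz degree one may always be eliminated first. The rule fails on a graph with 18 vertices, and applying it exhaustively can raise the optimal vertex elimination cost by a factor $\Omega(n^{1/4})$. We prove a restricted version that is safe.

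## 1 Introduction.

Algorithmic differentiation (AD) represents a program by a directed acyclic graph (DAG) $D=(S\uplus I\uplus T,E)$, with sources $S$, internal vertices $I$ and sinks $T$. Edges are labeled by local partial derivatives. The Jacobian entry for $s\in S$ and $t\in T$ is obtained by multiplying the labels along each $st$-path and adding the results [2]. We write $n$ and $m$ for the numbers of vertices and edges. Every internal vertex has an in-edge and an out-edge, and we assume that every edge of the input has an internal endpoint.

Three rules for evaluating these sums have been studied. In each, the cost is the number of multiplications.

* **Vertex elimination** [5]. To eliminate $v\in I$, join each in-neighbor of $v$ to each out-neighbor and delete $v$. The cost is the current *Markowitz degree* $|N^-(v)|\cdot|N^+(v)|$.
* **Edge elimination** [8, 9]. Let $v\in I$. To *front-eliminate* $(u,v)$, join $u$ to all of $N^+(v)$ and delete $(u,v)$, at cost $|N^+(v)|$. To *back-eliminate* $(v,w)$, join all of $N^-(v)$ to $w$ and delete $(v,w)$, at cost $|N^-(v)|$. If $v$ is left without in-edges or without out-edges, it is deleted.
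* **Face elimination** [9]. This rule acts on the *line DAG*, which has a labeled node for each edge of $D$ and an arc, called a *face*, for each pair of consecutive edges. Each source is attached as the predecessor of its out-edges, and each sink as the successor of its in-edges. Eliminating a face $(a,b)$ costs 1. The product of the two labels is added to a node that has exactly the predecessors of $a$ and the successors of $b$, which is created if necessary. The face is then deleted. Each of $a,b$ is deleted if it has no predecessor or no successor, and is otherwise merged with any node that has the same predecessors and successors.

A sequence of eliminations is *total* if it leaves no internal vertex, or no face. Every total sequence computes the Jacobian [9]. We write $\mathrm{OPT}_{\rm ver}(D)$, $\mathrm{OPT}_{\rm edge}(D)$ and $\mathrm{OPT}_{\rm face}(D)$ for the minimum costs of total sequences.

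Much of the algorithmic effort in this area has gone into the coarsest rule, from the greedy Markowitz heuristic [5] to reinforcement learning [7]. Bentert *et al.* [3] proved that computing $\mathrm{OPT}_{\rm ver}$ is NP-hard, answering a question highlighted in [1]. Crane *et al.* [4] computed it exactly on a corpus of graphs and found that several heuristics come within a few percent of it on average. That finding leads to the question of how good a benchmark $\mathrm{OPT}_{\rm ver}$ is.

The three optima are known to differ. Naumann's *Lion* graph has vertex cost 12 and edge cost 11, and his *Bat* graph has edge cost 23 and face cost 22; see [8, 9] and [10, Section 2]. We know of no earlier family on which either ratio is unbounded.

In Section 2 we show that the first ratio is $\Omega(n^{1/2})$ on the graph of a program that squares a matrix. This graph is a *two-layer DAG*: $I=I_1\uplus I_2$, and every edge goes from $S$ to $I_1$, from $I_1$ to $I_2$, or from $I_2$ to $T$. Such a DAG describes a product of three sparse matrices. We obtain $\Omega(n^{1/3})$ for DAGs of in-degree at most two and $\Omega(n^{2/3})$ for general DAGs. We also give DAGs with $k$ sources on which edge elimination has cost linear in $m$, while no vertex ordering beats forward mode by more than a factor $O(\log k)$.

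In Section 3 we separate edge from face elimination by a factor $\Omega(n^{1/3})$, again on two-layer DAGs. In Section 4 we prove that the exponents $1/2$ and $1/3$ are optimal for that class.

Section 5 concerns the preprocessing rule for vertices of Markowitz degree one. Crane *et al.* [4, Section 2.1] attribute it to [6, 8], use it in their strongest integer program, and ask for a concise formal proof. We show that it is false, even up to a polynomial factor, and give conditions under which it holds.

Throughout, $[g]=\{1,\dots,g\}$, and $A\to B$ means that all edges from $A$ to $B$ are present. For a fixed vertex ordering, $x\prec y$ means that $x$ is eliminated before $y$. Under all three rules, each value computed is a sum of products along $xy$-paths for a fixed pair $(x,y)$, its *type*. A multiplication has *type* $(x,z,y)$ if its factors have types $(x,z)$ and $(z,y)$. The cost of a sequence is at least the number of distinct types among its multiplications.

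## 2 Vertex versus Edge Elimination.

Let $D_X$ be the DAG obtained by eliminating the vertices of $X\subseteq I$. We use the following standard fact without further mention.

**Observation 2.1** ([11]; see also [3, 4]). *The DAG $D_X$ does not depend on the order of elimination. For $x,y\notin X$, it has the edge $(x,y)$ if and only if $D$ has an $xy$-path whose inner vertices all lie in $X$.*

### 2.1 Squaring a Matrix.

Consider a program that computes row $i$ of a $g\times g$ matrix from inputs $Q_i$, squares the matrix, and computes outputs $T_j$ from column $j$ of the square.

**Construction.** The DAG $M_g$ has disjoint source sets $Q_1,\dots,Q_g$ and sink sets $T_1,\dots,T_g$, each of size $g$. Its internal vertices are $u_{ij}$ and $v_{ij}$ for $i,j\in[g]$, with $Q_i\to u_{ij}$ and $v_{ij}\to T_j$. The edge $(u_{ij},v_{i'j'})$ is present if $i=i'$ (a *row edge*) or $j=j'$ (a *column edge*). An edge may be of both kinds.

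Row edges are cheap in the forward direction and column edges are cheap in the reverse direction. Edge elimination can treat them accordingly, but a vertex ordering cannot, because these preferences form cycles. A cycle of four precedences also drives the reduction in [3].

**Theorem 2.2.** *For $g\ge2$, the two-layer DAG $M_g$ has $n=4g^2$ vertices, and*
$$\mathrm{OPT}_{\rm edge}(M_g)\le 4g^4,\qquad \mathrm{OPT}_{\rm ver}(M_g)\ge g^5/2 .$$
*The ratio is therefore at least $\sqrt n/16$.*

*Proof.* Back-eliminate the $g^3$ row edges, at cost $g$ each. Now $v_{ij}$ has as in-neighbors $Q_i$ and $g-1$ vertices of column $j$, so eliminating all $v_{ij}$ costs at most $2g^4$. After that, $u_{ij}$ has in-neighborhood $Q_i$ and out-neighborhood $T_j$, so eliminating all $u_{ij}$ costs $g^4$.

For the lower bound, fix a vertex ordering. Call a row edge $(u,v)$ *bad* if $v\prec u$, and a column edge $(u,v)$ *bad* if $u\prec v$. Each of the $g^4$ quadruples $(i,j,i',j')$ defines a closed walk
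$$u_{ij},\ v_{ij'},\ u_{i'j'},\ v_{i'j},\ u_{ij}\tag{2.1}$$
in the underlying undirected graph, alternating between row and column edges. It contains a bad edge, since otherwise each of its vertices would precede the next. Each row edge and each column edge occurs $2g$ times in that role over all walks. Hence at least $g^3/2$ edges are bad.

A bad row edge $(u_{ij},v_{ij'})$ forces the $g^2$ multiplications with types in $Q_i\times\{u_{ij}\}\times T_{j'}$. A bad column edge $(u_{ij},v_{i'j})$ forces those in $Q_i\times\{v_{i'j}\}\times T_j$. These sets are disjoint for distinct bad edges. ∎

The separation survives when the same program is written with binary operations. The remaining proofs for this section are in Appendix A.1.

**Theorem 2.3.** *There is an infinite family of DAGs of maximum in-degree two with $\mathrm{OPT}_{\rm ver}/\mathrm{OPT}_{\rm edge}=\Omega(n^{1/3})$.*

### 2.2 A Larger Gap.

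In $M_g$, a bad edge inflates one factor of a Markowitz degree. With two more layers we can inflate the other factor too. A vertex with many in-neighbors that share a few sources wants those in-neighbors eliminated early. A vertex whose in-neighbors have disjoint sets of sources wants them eliminated late. We let the same in-neighbors play both roles.

**Construction.** Let $\rho\ge2$ and $g=\rho^3$, and start from $M_g$. For each $\ell\in[g]$, add a set $P_\ell$ of $\rho$ sources and a *group* of *hubs* $a_{\ell r}$, $r\in[\rho^2]$, with $P_\ell\to a_{\ell r}$. Partition the groups into $\rho$ *classes* of $\rho^2$ groups each. Identify each row index $i$ with a pair $(c,r)\in[\rho]\times[\rho^2]$. Every vertex $u_{ij}$ of that row receives

* a *dense* edge from each of the $\rho^4$ hubs in class $c$, and
* a *sparse* edge from $a_{\ell r}$ for each $\ell\in[g]$.

Again, an edge may be of both kinds. Finally, attach the mirror image of this gadget, with new hubs and new sinks, to the vertices $v_{ij}$. It uses the column index $j$ in place of $i$.

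**Theorem 2.4.** *This DAG has at most $8\rho^6$ vertices, $\mathrm{OPT}_{\rm edge}\le42\rho^{12}$ and $\mathrm{OPT}_{\rm ver}\ge\rho^{16}/128$. The ratio is therefore $\Omega(n^{2/3})$.*

### 2.3 Comparison with Forward Mode.

Let $k=\min\{|S|,|T|\}$. Crane *et al.* [4] showed that the better of forward and reverse mode costs at most $km$, and that $\mathrm{OPT}_{\rm ver}\ge m/2$. The second bound extends to edge elimination: a step of cost $c\ge1$ deletes at most $c+1\le 2c$ edges, and every input edge must be deleted at some point. Thus every DAG satisfies
$$\mathrm{OPT}_{\rm ver}\le 2k\cdot\mathrm{OPT}_{\rm edge}.$$
Searching over all vertex orderings improves this guarantee by at most a logarithmic factor in the worst case.

**Theorem 2.5.** *For every power of two $k\ge2$, there is a DAG with $k$ sources, $k$ sinks and $m=k^{O(\log k)}$ edges such that*
$$\mathrm{OPT}_{\rm edge}\le 4m,\qquad \mathrm{OPT}_{\rm ver}\ge \frac{km}{8\log_2k}.$$

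## 3 Edge versus Face Elimination.

To defeat edge elimination, we make the preferred direction of a middle edge depend on the source and sink of the path through it. This is the idea behind the Bat graph [9]. We combine it with the row and column structure of $M_g$.

**Construction.** The DAG $B_g$ has internal vertices $u_{ijx}$ and $v_{ijx}$ for $i,j,x\in[g]$. The edge $(u_{ijx},v_{i'j'x'})$ is present if $i=i'$ (a *row edge*) or $j=j'$. There are disjoint source sets $Q_i$ of size $g^2$ and $P_{jx}$ of size $g$, and disjoint sink sets $T_j$ of size $g^2$ and $R_{ix}$ of size $g$. The remaining edges are
$$Q_i\cup P_{jx}\to u_{ijx},\qquad v_{ijx}\to T_j\cup R_{ix}.$$

Consider the paths through a row edge that end in some $T_j$. They should be multiplied from the left if they start in some $Q_i$, and from the right if they start in some $P_{jx}$. The other middle edges have the mirrored preferences. Face elimination can respect all of these. An edge elimination handles a whole neighborhood at once, and so cannot avoid violating many of them.

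**Theorem 3.1.** *For $g\ge2$, the two-layer DAG $B_g$ has $n=6g^3$ vertices, and*
$$\mathrm{OPT}_{\rm face}(B_g)\le14g^7,\qquad \mathrm{OPT}_{\rm edge}(B_g)\ge g^8/2 .$$
*The ratio is therefore $\Omega(n^{1/3})$.*

The proof is in Appendix A.2.

## 4 Matching Upper Bounds for Two Layers.

Theorems 2.2 and 3.1 are optimal among two-layer DAGs, up to constant factors.

**Theorem 4.1.** *Every two-layer DAG on $n$ vertices satisfies*
$$\mathrm{OPT}_{\rm ver}\le 3n^{1/2}\cdot\min\{\mathrm{OPT}_{\rm edge},\mathrm{OPT}_{\rm face}\},\qquad \mathrm{OPT}_{\rm edge}\le5n^{1/3}\cdot\mathrm{OPT}_{\rm face}.$$

The proof, in Appendix A.3, converts a sequence of finer eliminations into a choice of direction for each middle edge. It uses only one property of the given sequence, namely that every path is bracketed in one of two ways.

**Lemma 4.2.** *Let $(s,u,v,t)$ be a source-sink path in a two-layer DAG. Every total sequence, under any of the three rules, contains multiplications of both types $(s,u,v)$ and $(s,v,t)$, or of both types $(u,v,t)$ and $(s,u,t)$.*

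*Proof.* Regard the edge labels as indeterminates. The monomial of the path occurs in the Jacobian, and additions create no new monomials, so it occurs in some product. Each factor is a sum of path monomials of its own type. The product therefore has type $(s,v,t)$ or $(s,u,t)$, and one factor contains the monomial of $(s,u,v)$ or of $(u,v,t)$, respectively. That monomial arose in a multiplication of the corresponding type. ∎

## 5 Vertices of Markowitz Degree One.

The preprocessing rule stated in [4, Section 2.1] asserts that if $w\in I$ has Markowitz degree one, then some optimal vertex ordering begins with $w$.

Such a vertex subdivides an edge $(u,v)$, and seems to be redundant. However, keeping $w$ allows both $u$ and $v$ to be eliminated while the paths through this one edge are postponed. This gives vertex elimination some of the power of edge elimination.

**Construction.** Take disjoint sets $P$ and $Q$ of three sources each, a set $T$ of six sinks, and internal vertices $u,w,v,y_1,y_2,z$. With $Y=\{y_1,y_2\}$, the edges are
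$$P\to u\to w\to v\to Y\to z\to T,$$
$$P\cup\{u\}\to z,\qquad Q\to\{v\}\cup Y,\qquad Y\to T .$$

**Theorem 5.1.** *In this 18-vertex DAG, $w$ has Markowitz degree one and $\mathrm{OPT}_{\rm ver}\le110$, but every vertex ordering that begins with $w$ costs at least $111$.*

*Proof.* The following ordering costs 110.

| vertex | in-neighbors | out-neighbors | cost |
|---|---|---|---|
| $u$ | $P$ | $w,z$ | 6 |
| $v$ | $Q\cup\{w\}$ | $Y$ | 8 |
| $z$ | $P\cup Y$ | $T$ | 30 |
| $y_1$ | $Q\cup\{w\}$ | $T$ | 24 |
| $y_2$ | $Q\cup\{w\}$ | $T$ | 24 |
| $w$ | $P$ | $T$ | 18 |

Now eliminate $w$ first, at cost 1. We show that the other five vertices cost at least 110 in any order. Three facts hold at the time of the respective eliminations.

* Each $y_i$ has as in-neighbors $Q$ and at least one more vertex, so it costs at least 24.
* The vertex $z$ costs at least 30, and at least 36 unless $u\prec z\prec y_1,y_2$. Indeed, its in-neighbors include $P\cup Q$ if some $y_i$ precedes it. Otherwise they include $P\cup Y$, and also $u$ if $z\prec u$.
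* If $v$ precedes both $y_i$, it costs at least $4\cdot2=8$.

If $v$ follows some $y_i$, then $v$ performs the 18 multiplications from $Q$ to $T$. The later of $u$ and $v$ also performs the 18 from $P$ to $T$. The total is at least $36+48+30=114$.

If $v$ precedes both $y_i$ but $u$ follows one of them, then $u$ costs at least 18 and $z$ costs at least 36. The total is at least $8+18+48+36=110$.

If $u$ and $v$ both precede both $y_i$, then each $y_i$ has in-neighborhood $P\cup Q$. The total is at least $8+72+30=110$. ∎

Applying the rule exhaustively can lose much more than one multiplication.

**Construction.** Let $g\ge2$, and let $i,j$ range over $[g^2]$. Take a source set $Q$ and a sink set $T$ of size $g^2$, and source sets $P_i$ of size $g$. The internal vertices are $u_{ij},w_{ij},v_{ij}$, together with sets $Y_i$ of size $g$ and $Z_i$ of size $g^2$. All these sets are disjoint. The edges are
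$$P_i\to u_{ij}\to w_{ij}\to v_{ij}\to Y_j\to Z_j\to T,\qquad u_{ij}\to Z_i,\qquad Q\to v_{ij}.$$
Call this DAG $D$. Its vertices of Markowitz degree one are exactly those of $W=\{w_{ij}\}$, and $D_W$ has none.

**Theorem 5.2.** *The DAG $D$ has $\Theta(g^4)$ vertices, $\mathrm{OPT}_{\rm ver}(D)\le8g^7$ and $\mathrm{OPT}_{\rm ver}(D_W)\ge g^8/8$. Exhaustive preprocessing therefore increases the optimum by a factor $\Omega(n^{1/4})$.*

The rule remains valid in several common situations, for example inside a chain of unary operations.

**Proposition 5.3.** *Let $w\in I$ have $N^-(w)=\{u\}$ and $N^+(w)=\{v\}$. Suppose that $u\in S$, or $v\in T$, or $N^+(u)=\{w\}$, or $N^-(v)=\{w\}$. Then some optimal vertex ordering begins with $w$.*

Both proofs are in Appendix A.4. A value computed after unrestricted preprocessing is an upper bound on $\mathrm{OPT}_{\rm ver}$, but need not equal it. This concerns those instances in [4] that were solved only by the variant with preprocessing. We have no evidence that any value reported there is wrong, but its optimality needs a separate justification, such as Proposition 5.3.

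## 6 Conclusion

We have separated vertex, edge and face elimination by polynomial factors, and determined the worst-case ratios up to constants on two-layer DAGs. An optimal vertex ordering can thus be far from an optimal accumulation, even for a simple matrix program. The optimal vertex cost can also drop polynomially when edges are merely subdivided.

Several questions remain. On general DAGs, the exponent of the vertex-edge ratio lies between $2/3$ and $1$, and we do not know its value. We also do not know whether the logarithm in Theorem 2.5 is necessary, or whether deeper graphs enlarge the edge-face ratio. Finally, it would be useful to measure these ratios on the corpus of [4].

## A Deferred Proofs

### A.1 Deferred Proofs from Section 2

**Proof of Theorem 2.3.** Modify $M_g$ as follows. Replace the in-edges of $v_{ij}$ by edges from $g$ new vertices $x_{ihj}$, $h\in[g]$, where $x_{ihj}$ has in-neighbors $u_{ih}$ and $u_{hj}$. Then replace the $g$ in-edges of each $u_{ij}$, each $v_{ij}$ and each sink by a binary in-tree rooted at that vertex. We say that the root *owns* itself and the new vertices of its tree; in particular, $v_{ij}$ owns each $x_{ihj}$. The result has $\Theta(g^3)$ vertices and maximum in-degree two.

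Eliminating the new vertices in reverse topological order costs at most 2 each and restores $M_g$. Hence $\mathrm{OPT}_{\rm edge}=O(g^4)$.

Now fix a vertex ordering. Consider one of the $g^6$ tuples $(a,b,c,s_1,s_2,s_3)$ with $a,b,c\in[g]$, $s_1\in Q_a$, $s_2\in Q_b$ and $s_3\in Q_c$. Let $z$ be the last eliminated internal vertex on the six tree paths
$$s_1\leadsto u_{ab},\quad s_2\leadsto u_{bc},\quad s_3\leadsto u_{ca},$$
$$x_{abc}\leadsto v_{ac},\quad x_{bca}\leadsto v_{ba},\quad x_{cab}\leadsto v_{cb}.$$
After a cyclic rotation of the tuple, one of two cases holds.

* The vertex $z$ lies on $s_1\leadsto u_{ab}$. Then it is the last eliminated vertex of the path $s_1\leadsto u_{ab}\to x_{abc}\leadsto v_{ac}$. Record $(s_1,u_{ab},c)$.
* The vertex $z$ lies on $x_{abc}\leadsto v_{ac}$. Then it is the last eliminated vertex of the path $s_2\leadsto u_{bc}\to x_{abc}\leadsto v_{ac}$. Record $(s_2,v_{ac},c)$.

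A record determines the rotated triple $(a,b,c)$ and one of the three sources. It therefore comes from at most $3g^2$ tuples, and there are at least $g^4/3$ distinct records.

Let $(s,o,c)$ be a record, so that $o$ owns $z$. When $z$ is eliminated, $s$ is one of its in-neighbors. For each $t\in T_c$, the first surviving vertex after $v_{ac}$ on the path from $v_{ac}$ to $t$ is an out-neighbor of $z$, and it is owned by $t$. This gives $g$ multiplications. The type of each determines the record, so the total cost is at least $g^5/3$. ∎

**Proof of Theorem 2.4.** The DAG has $4g^2+2\rho^5+2\rho^4\le 8g^2$ vertices.

*Edge elimination.* Back-eliminate the dense edges into the vertices $u_{ij}$, and front-eliminate their mirror images. This costs $2g^2\rho^5\le2g^4$. Now all $u_{ij}$ in one row share an in-neighborhood of size at most $3g$, consisting of $Q_i$, the $g$ sources of one class, and at most $g$ hubs. Likewise, all $v_{ij}$ in one column share an out-neighborhood of size at most $3g$.

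The three phases in the proof of Theorem 2.2 then cost at most $3g^4$, $12g^4$ and $9g^4$. Finally, each of the $2\rho^5$ hubs has degree $\rho$ on one side and at most $8g^2$ on the other, so the hubs cost at most $16g^4$. The total is at most $42g^4$.

*Vertex elimination.* Fix an ordering. Call $u_{ij}$ *cheap* if its in-degree at elimination is at most $\rho^4/32$. Call $v_{ij}$ *cheap* if the same holds for its out-degree. Let $\delta$ be the fraction of the vertices $u_{ij}$ that are cheap. We claim that $\delta\le1/8$.

Draw $u$ and $u'$ independently and uniformly from these $g^2$ vertices, and let $(c,r)$ and $(c',r')$ be their row indices. Draw a group $\ell$ uniformly from class $c$, and put $a=a_{\ell r'}$.

* Given $u$, the hub $a$ is uniform among the $\rho^4$ dense in-neighbors of $u$. If $u$ is cheap, then $\Pr[u\prec a\mid u]\le1/32$.
* Given $u'$, the hub $a$ is uniform among the $\rho^3$ sparse in-neighbors of $u'$. Each of these that precedes $u'$ contributes its own $\rho$ sources to the in-neighborhood of $u'$. If $u'$ is cheap, then $\Pr[a\prec u'\mid u']\le1/32$.

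With probability at least $\delta^2/2$, both vertices are cheap and $u\preceq u'$. In that event $u\prec a$ or $a\prec u'$. Hence $\delta^2/2\le2\delta/32$, which proves the claim. By symmetry, at most one eighth of the vertices $v_{ij}$ are cheap.

It follows that at least half of the walks (2.1) contain no cheap vertex. Counting as in Theorem 2.2, at least $g^3/4$ bad edges have no cheap endpoint. Such a row edge $(u_{ij},v_{ij'})$ forces at least $g\rho^4/32$ multiplications at $u_{ij}$ that end in $T_{j'}$. Such a column edge $(u_{ij},v_{i'j})$ forces as many at $v_{i'j}$ that start in $Q_i$. These sets of multiplications are disjoint, so the cost is at least $g^4\rho^4/128$. ∎

**Proof of Theorem 2.5.** Let $k=2^h$, and take a complete binary tree of height $h$. For each tree node $\alpha$ of height $\ell\in\{0,\dots,h\}$ and each word $x\in[k]^\ell$, create a vertex $(\alpha,x)$. The $k$ vertices with $\ell=0$ are the sources. The others are *tree vertices*, and there are at most $k^{h+1}$ of them.

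A tree vertex $(\alpha,x)$ has two in-neighbors $(\alpha',x^-)$, where $\alpha'$ is a child of $\alpha$ and $x^-$ is $x$ without its last letter. Its *group* consists of the $k$ vertices obtained by varying the last letter of $x$. For a source $s$ and $x\in[k]^h$, let $\pi(s,x)$ be the sequence of $h$ tree vertices on the path from $s$ to $(\mathrm{root},x)$.

For each $(x,s',x',\ell)\in[k]^h\times S\times[k]^h\times[h]$, add a vertex $y$. It has an in-edge from $(\mathrm{root},x)$, a *group edge* from each vertex in the group of the $\ell$-th vertex of $\pi(s',x')$, and out-edges to all of $k$ common sinks. Let $Y$ be the set of these vertices. Then $|Y|=hk^{2h+1}$ exceeds the number of tree vertices, and $2k|Y|\le m\le(2k+3)|Y|\le4k|Y|$.

*Edge elimination.* Back-eliminate all group edges, at total cost $2k|Y|$. The members of a group have the same two in-neighbors, so each $y\in Y$ now has in-degree at most 3. Eliminate $Y$, at cost at most $3k|Y|$. Then eliminate the remaining tree vertices in reverse topological order, at cost at most $2k$ each. The total is at most $7k|Y|\le4m$.

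*Vertex elimination.* Fix an ordering. Draw $y=(x,s',x',\ell)\in Y$ and $s\in S$ independently and uniformly, and draw $p$ uniformly from the group attached to $y$. Let $x''$ be $x'$ with its $\ell$-th letter replaced by the last letter of $p$. Then $(s,x)$, $(s',x'')$ and $\ell$ are independent and uniform, and $p$ is the $\ell$-th vertex of $\pi(s',x'')$.

By symmetry, with probability at least $1/2$ no vertex of $\pi(s,x)$ follows the last eliminated vertex of $\pi(s',x'')$. Given the two paths, that vertex is $p$ with probability $1/h$. So with probability at least $1/(2h)$, no vertex of $\pi(s,x)$ follows $p$.

In this event, consider the moment at which $y$ is eliminated. If $y\prec p$, then $p$ is an in-neighbor of $y$. Otherwise all of $\pi(s,x)$ has been eliminated, and $s$ is an in-neighbor of $y$. Given $y$, the vertices $p$ and $s$ are uniform on two disjoint sets of size $k$. The expected in-degree of $y$ is therefore at least $k/(2h)$. Its out-degree is $k$, so the cost is at least $|Y|k^2/(2h)\ge km/(8h)$. ∎

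### A.2 Deferred Proofs from Section 3

**Proof of Theorem 3.1.** *Face elimination.* Process the middle edges $e$ one at a time.

* If $e$ is a row edge, first eliminate the faces $(a,e)$ in which $a$ starts in some $Q_i$, and then all faces $(e,b)$.
* Otherwise, first eliminate the faces $(e,b)$ in which $b$ ends in some $T_j$, and then all faces $(a,e)$.

This removes $e$ from the line DAG in at most $3g^2$ steps. There are at most $2g^5$ middle edges, so this phase costs at most $6g^7$.

Every node created in this phase has type $(s,v)$ or $(u,t)$, with $s\in S$, $u\in I_1$, $v\in I_2$ and $t\in T$. A node of type $(s,v)$ has predecessor $s$, and its successors are out-edges of $v$. The description for type $(u,t)$ is symmetric. Hence processing one middle edge does not change the neighbors of another middle edge, or of a node created earlier. No merges occur, since each original node is the only one of its type.

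Products with equal predecessor and successor sets are added to the same node. The row edges therefore create only the following nodes.

* One node of type $(q,v_{ijx})$ for each $v_{ijx}$ and each $q\in Q_i$, whose successors are all out-edges of $v_{ijx}$. These $g^5$ nodes lie in at most $2g^2$ faces each.
* At most one node of type $(u_{ijx},t)$ for each $u_{ijx}$ and each sink $t$, whose predecessors are the edges from $P_{jx}$ to $u_{ijx}$. These at most $2g^6$ nodes lie in $g$ faces each.

The other middle edges contribute symmetrically, so at most $8g^7$ faces remain. Eliminating any of them produces a value of source-sink type and creates no face. The total cost is at most $14g^7$.

*Edge elimination.* Fix a total edge elimination sequence of cost $L$. We first make two remarks.

(i) If a union of source-sink paths is present at some time, then all its edges persist until one of them is eliminated. Indeed, until then each of its internal vertices keeps an in-edge and an out-edge.

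(ii) Suppose that a path $(s,u,v,t)$ is present, and that the next step eliminates $(s,u)$ or back-eliminates $(u,v)$. Afterwards the path $(s,v,t)$ is present. Its first edge can only be front-eliminated, and its second only back-eliminated. By (i), a multiplication of type $(s,v,t)$ follows. Symmetrically, eliminating $(v,t)$ or front-eliminating $(u,v)$ forces a multiplication of type $(s,u,t)$.

Draw $i,j,i',j',x_1,\dots,x_4\in[g]$ independently and uniformly, and put
$$u=u_{ijx_1},\quad v=v_{ij'x_2},\quad u'=u_{i'j'x_3},\quad v'=v_{i'jx_4}.$$
Then $\{u,u'\}\to\{v,v'\}$. Draw in-neighbors $q\in Q_i$ and $p\in P_{jx_1}$ of $u$, and out-neighbors $t\in T_{j'}$ and $r\in R_{ix_2}$ of $v$. Draw $q',p'$ for $u'$ and $t',r'$ for $v'$ in the same way. All these choices are uniform and independent given the four vertices.

The resulting twelve edges, some of which may coincide, form a union of source-sink paths. Consider the first step that eliminates one of them. Up to exchanging primed and unprimed symbols, this step appears in the table below, and (ii) gives the stated multiplication.

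| first step | path | forced type |
|---|---|---|
| eliminate $(p,u)$ or back-eliminate $(u,v)$ | $(p,u,v,t)$ | $(p,v,t)$ |
| eliminate $(v,t)$ or front-eliminate $(u,v)$ | $(q,u,v,t)$ | $(q,u,t)$ |
| eliminate $(q,u)$ or back-eliminate $(u,v')$ | $(q,u,v',t')$ | $(q,v',t')$ |
| eliminate $(v',r')$ or front-eliminate $(u,v')$ | $(q,u,v',r')$ | $(q,u,r')$ |

In each forced type, the middle vertex is uniform among $g^3$ vertices. One end is uniform among $g^2$ of its neighbors. The other end, namely $p$, $t$, $q$ or $r'$ respectively, is independent of both and uniform among $g^3$ vertices. So each forced type is uniform on a set of $g^8$ triples, and the four sets are disjoint.

The probabilities that these four types occur in the sequence thus sum to at most $L/g^8$. The same holds after exchanging primes. One of the eight types always occurs, so $1\le2L/g^8$. ∎

### A.3 Deferred Proofs from Section 4

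**Proof of Theorem 4.1.** For $u\in I_1$ and $v\in I_2$, let $S_u=N^-(u)$ and $T_v=N^+(v)$ in the input DAG, and put $\alpha_u=|S_u|$ and $\beta_v=|T_v|$.

Suppose each middle edge is marked *back* or *front*. Eliminating the middle edges as marked, and then the remaining vertices, costs
$$\sum_{(u,v)\text{ back}}\alpha_u+\sum_{v\in I_2}\beta_v\Big|\bigcup_{(u,v)\text{ back}}S_u\Big|+\sum_{(u,v)\text{ front}}\beta_v+\sum_{u\in I_1}\alpha_u\Big|\bigcup_{(u,v)\text{ front}}T_v\Big|.\tag{A.1}$$
A vertex ordering has exactly this cost if we mark $(u,v)$ back when $u\prec v$ and front otherwise.

Fix a total edge or face elimination sequence of cost $L$. For a middle edge $e=(u,v)$, let $f_e$ count its multiplications of types $(\cdot,u,v)$ and $(u,v,\cdot)$. For $z\in I$, let $X_z$ be the set of pairs $(s,t)\in S\times T$ for which type $(s,z,t)$ occurs. Then
$$\sum_ef_e+\sum_z|X_z|\le L.\tag{A.2}$$
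Lemma 4.2 gives the following for each $e=(u,v)$.

(a) $S_u\times T_v\subseteq X_u\cup X_v$, so $|X_u|+|X_v|\ge\alpha_u\beta_v$.

(b) For each $s\in S_u$, at most $f_e$ sinks $t\in T_v$ have $(s,t)\notin X_v$, since type $(u,v,t)$ occurs for each of them. Symmetrically, for each $t\in T_v$, at most $f_e$ sources $s\in S_u$ have $(s,t)\notin X_u$.

(c) $f_e\ge\min\{\alpha_u,\beta_v\}$. Indeed, if type $(s,u,v)$ is missing for some $s\in S_u$, then type $(u,v,t)$ occurs for every $t\in T_v$.

Write $d_z$ for $\alpha_z$ if $z\in I_1$, and for $\beta_z$ if $z\in I_2$.

*The first inequality.* Let $\gamma=n^{1/2}$. Call $z$ *small* if $d_z\le\gamma$, and *rich* if $|X_z|\ge\gamma d_z/2$. Eliminate the small vertices first, then the remaining vertices that are not rich, and then the rest.

For $v\in I_2$, let $A_v$ be the set of sources that appear in at least $\beta_v/2$ pairs of $X_v$. Then $\beta_v|A_v|\le2|X_v|$. Consider an edge $e=(u,v)$ with $u\prec v$.

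* Suppose $u$ is small. Then $\alpha_u\le\gamma\le\gamma f_e$. If $S_u\not\subseteq A_v$, then (b) gives $f_e\ge\beta_v/2$, so $\beta_v|S_u|\le2\gamma f_e$.
* Suppose $u$ is not small. Then neither is $v$, and (c) gives $\alpha_u\le n\le\gamma f_e$. By (a), one of $u,v$ is rich. By the choice of ordering, $v$ is rich.

The term of $v$ in (A.1) is thus at most $\beta_vn\le2\gamma|X_v|$ if $v$ is rich. Otherwise it is at most $2|X_v|+2\gamma\sum f_e$, where the sum is over the back edges into $v$. So the first two sums in (A.1) total at most
$$3\gamma\sum_{e\text{ back}}f_e+2\gamma\sum_{v\in I_2}|X_v|.$$
The last two sums are symmetric. By (A.2), the ordering costs at most $3\gamma L$.

*The second inequality.* For $n<8$ it follows from the first, since $\mathrm{OPT}_{\rm edge}\le\mathrm{OPT}_{\rm ver}$. So let $\gamma=n^{1/3}\ge2$, and now call $z$ *rich* if $|X_z|\ge\gamma^2d_z/2$. The term of a rich vertex in (A.1) is at most $nd_z\le2\gamma|X_z|$, whatever the marking.

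Let $A_v$ now be the set of sources in at least $\beta_v/\gamma$ pairs of $X_v$. Let $B_u$ be the set of sinks in at least $\alpha_u/\gamma$ pairs of $X_u$. Then $\beta_v|A_v|\le\gamma|X_v|$ and $\alpha_u|B_u|\le\gamma|X_u|$.

For $e=(u,v)$, put $p=|S_u\setminus A_v|$ and $q=|T_v\setminus B_u|$. The *price* of marking $e$ back is $\alpha_u$ if $v$ is rich, and $\alpha_u+p\beta_v$ otherwise. The price of marking it front is $\beta_v$ if $u$ is rich, and $\beta_v+q\alpha_u$ otherwise. Then (A.1) is at most the total price plus $2\gamma\sum_z|X_z|$. By (A.2), it suffices to find for each $e$ a mark of price at most $5\gamma f_e$.

By (b) and $\gamma\ge2$, we have $\beta_v\le2f_e$ if $p>0$, and $\alpha_u\le2f_e$ if $q>0$. If $p=q=0$, then by (c) some mark has price at most $f_e$. If $p=0<q$, the back mark has price at most $2f_e$. The case $q=0<p$ is symmetric.

Suppose $p,q>0$. If both $\alpha_u$ and $\beta_v$ exceed $\gamma^2$, then by (a) one endpoint is rich, and some mark has price at most $2f_e$. Otherwise $\alpha_u\beta_v\le2\gamma^2f_e$. Applying (a) to the pairs in $(S_u\setminus A_v)\times(T_v\setminus B_u)$ gives
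$$pq\le p\beta_v/\gamma+q\alpha_u/\gamma .$$
Hence $q\le2\beta_v/\gamma$ or $p\le2\alpha_u/\gamma$, and so
$$\min\{q\alpha_u,\,p\beta_v\}\le2\alpha_u\beta_v/\gamma\le4\gamma f_e.$$
Some mark therefore has price at most $(2+4\gamma)f_e\le5\gamma f_e$. ∎

### A.4 Deferred Proofs from Section 5

**Proof of Theorem 5.2.** In $D$, eliminate the vertices in the following order.

| vertices | number | in-neighbors | out-neighbors | total cost |
|---|---|---|---|---|
| $u_{ij}$ | $g^4$ | $P_i$ | $Z_i\cup\{w_{ij}\}$ | $g^7+g^5$ |
| $v_{ij}$ | $g^4$ | $Q\cup\{w_{ij}\}$ | $Y_j$ | $g^7+g^5$ |
| $z\in Z_i$ | $g^4$ | $P_i\cup Y_i$ | $T$ | $2g^7$ |
| $y\in Y_j$ | $g^3$ | $Q\cup\{w_{ij}:i\in[g^2]\}$ | $T$ | $2g^7$ |
| $w_{ij}$ | $g^4$ | $P_i$ | $T$ | $g^7$ |

The sum is at most $8g^7$.

Now fix an ordering of $D_W$. Draw $i,j\in[g^2]$ independently and uniformly, and then draw $y\in Y_j$, $y'\in Y_i$ and $z\in Z_i$ independently and uniformly. Put $u=u_{ij}$ and $v=v_{ij}$. The vertices $y$ and $y'$ are independent and identically distributed, so $y'\preceq y$ with probability at least $1/2$. In that case one of the events
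$$\mathcal E_1: z\prec u,\qquad \mathcal E_2: y'\prec z,\qquad \mathcal E_3: y\prec v,\qquad \mathcal E_4: u,v\prec y$$
occurs: if the first three fail, then $u\prec z\prec y'\preceq y$ and $v\prec y$. Hence some $\mathcal E_\ell$ has probability at least $1/8$. It remains to show that the cost is at least $g^8\Pr[\mathcal E_\ell]$ for each $\ell$.

1. The pair $(u,z)$ is uniform among $g^6$ edges. Each with $z\prec u$ forces the $g^2$ types $(u,z,t)$ with $t\in T$.
2. The vertex $z$ is uniform among $g^4$ vertices. Suppose some vertex of $Y_i$ precedes it. If no $v_{hi}$, $h\in[g^2]$, precedes $z$, then all of them are in-neighbors of $z$ at its elimination. Otherwise all vertices of $Q$ are. In both cases $z$ costs at least $g^4$.
3. The vertex $v$ is uniform among $g^4$ vertices, and its in-neighbors include $Q$. If some vertex of $Y_j$ precedes it, then its out-neighbors at elimination include all of $Z_j$ or all of $T$. So $v$ costs at least $g^4$.
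4. The pair $(i,y)$ is uniform among $g^5$ pairs, and it determines $u$ and $v$. At elimination, the out-neighbors of $y$ include all of $Z_j$ or all of $T$. If $u,v\prec y$, then its in-neighbors include $P_i$. This gives at least $g^3$ multiplications at $y$ that start in $P_i$, and these are distinct for distinct pairs $(i,y)$. ∎

**Proof of Proposition 5.3.** Let $\sigma$ be an optimal ordering. Suppose first that $v$ is not eliminated before $w$, and move $w$ to the front. Its cost becomes 1, and the vertices that followed it are unaffected.

Let $x\prec w$, and let $X$ be the set of vertices preceding $x$ in $\sigma$. In $D_X$, the only out-neighbor of $w$ is $v$. Eliminating $w$ from $D_X$ therefore increases no out-degree, and changes no in-neighborhood except that of $v\ne x$. So the cost of $x$ does not increase. A symmetric argument applies if $u$ is not eliminated before $w$. These two cases cover $v\in T$ and $u\in S$.

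By symmetry, it remains to treat the case $N^+(u)=\{w\}$ with $u\prec w$. Move $w$ to the front, and move $u$ to the former position of $w$. The vertices that preceded $u$ cost no more than before, by the argument just given.

Let $X$ be the set of those vertices. In $D_X$, the edge $(u,w)$ is the only out-edge of $u$ and the only in-edge of $w$. Hence $D_{X\cup\{w\}}$ is obtained from $D_{X\cup\{u\}}$ by renaming $w$ as $u$, and the remainders of the two orderings have equal cost. Finally, the old elimination of $u$ cost at least 1, and the new elimination of $w$ costs exactly 1. ∎
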